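# Sharp accuracy bounds for the logical analysis of data

Claude

*Autonomous unpublished manuscript*

**Abstract**

We bound the error of every disjunction of at most $P$ conjunctions, each with at most $d$ literals, that agrees with a random data set in $\{0,1\}^n$. The bound can be smaller than the usual counting bound by an unbounded factor. For large data sets it is asymptotically exact in the worst case, at every degree $d$, provided that $P$ falls short of $\binom{n}{\min(d,\lfloor n/2\rfloor)}$ by a factor $(2d)^{\omega(1)}$.

## 1 Introduction

The logical analysis of data (LAD) [9] explains classified Boolean data by short conjunctions called patterns. Anthony [1] showed that an explanation of $m$ random points of $\{0,1\}^n$ by $P$ patterns of degree at most $d$ is likely to have error at most about $Pd\ln n/m$. He later refined this analysis and extended it to imperfect fits and to margins [2]. Counting formulae directly, as in [6], gives the leading term $P\ln(eM_0/P)/m$, where $M_0$ is the number of conjunctions of at most $d$ literals.

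In this paper we show that many of those conjunctions need not be counted. Let $N=\binom{n}{\min(d,\lfloor n/2\rfloor)}$, suppose that $P\le N/(2d)^{\omega(1)}$, and let $\alpha$ be least with $\binom n\alpha\ge P$. We prove that, for large $m$, the worst-case error is
$$(1+o(1))\,\frac{P\ln(M_\alpha/P)}{m},$$
where $M_\alpha$ counts only the conjunctions with at least $\alpha$ unnegated literals. The upper bound holds for every $m$. When $d$ is bounded or $P$ is small, the formula agrees with direct counting to leading order. For larger $d$ and $P$ it can be much smaller: in one example the cost of a pattern drops from order $\sqrt n$ to $\ln^2 n$. We do not determine the leading constant when $P$ is within a fixed power of $2d$ of $N$, or larger.

We also find the VC-dimension of these formulae, up to a factor depending on $\theta>0$, when $d\le n^{1-\theta}$ and $P\le N$, and when $P\le N\exp(-n^\theta)$. Earlier results include a lower bound of Littlestone [17] and the case $d=3$, $P\le n/3$, treated in [15].

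The upper bound rests on counting irredundant formulae. Without a limit on the number of terms, such counting has been studied in [7, 14, 10], and for fixed $d$ the number of functions was determined in [4]. Here the dependence on $P$, with $d$ growing, is what matters.

Section 2 sets up the function classes and some estimates. Section 3 recalls the LAD techniques, and Section 4 contains the results on their accuracy.

## 2 Boolean function classes

Throughout, $n\ge2$ and $1\le d\le n$. We identify a point of $\{0,1\}^n$ with the subset of $[n]=\{1,\dots,n\}$ on which it equals 1. A *term* is a conjunction of literals $u_i$ or $\bar u_i$ on distinct variables, and its *degree* is the number of literals. We regard a term both as the set of points satisfying it and as a product of factors $x_i$ and $1-x_i$. We write $x_A=\prod_{i\in A}x_i$, and $\operatorname{sgn}(y)$ is 1 for $y>0$ and 0 otherwise.

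Let $\mathcal T$ be the set of terms of degree at most $d$. The class $H=H(n,d,P)$ of *$P$-term-$d$-DNF* functions consists of the disjunctions of at most $P$ members of $\mathcal T$, the empty disjunction being 0. A set $F\subseteq\mathcal T$ is *irredundant* if each of its terms contains a point lying in no other. Each function in $H$ is the disjunction of an irredundant set of at most $P$ terms.

For $0\le a\le d$, put
$$M_a=\sum_{l=a}^d\binom nl\sum_{i=a}^l\binom li,\qquad B_a=\sum_{i=0}^{a-1}\binom ni .$$
Thus $M_a$ counts the terms in $\mathcal T$ with at least $a$ unnegated literals. Equivalently, it counts pairs $A\subseteq S\subseteq[n]$ with $|A|\ge a$ and $|S|\le d$.

**Lemma 2.1** *The ratios $M_{i-1}/M_i$, for $1\le i\le d$, are non-decreasing and at most $3d$.*

**Proof:** The number of terms with exactly $i$ unnegated literals is $\binom ni y_i$, where $y_i$ is the number of subsets of $[n-i]$ with at least $c=n-d$ elements. If $c=0$ then $y_i=2^{n-i}$. Otherwise, sorting subsets by their $c$th smallest element gives
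$$y_i=2^{n-i}\sum_{l=c}^{n-i}\binom{l-1}{c-1}2^{-l}.$$
Products and partial sums of positive log-concave sequences are log-concave. Hence $(y_i)$, and then $(M_i)$, are log-concave. The last ratio is $1+d+d/(n-d+1)\le3d$. $\square$

Let $h=\min(d,\lfloor n/2\rfloor)$ and $N=\binom nh$. For $1\le P\le N$, let $\alpha$ be least with $\binom n\alpha\ge P$, and put
$$K=N/P,\qquad \Lambda=\ln(M_\alpha/P),\qquad j=h-\alpha,\qquad \Delta=d-\alpha .$$
Since $M_\alpha\ge M_h\ge N$, we have $\Lambda\ge\ln K$. The ratios $\rho_i=\binom ni/\binom n{i-1}$, for $1\le i\le h$, decrease and lie in $[1,n]$. Hence $P\le\binom n\alpha\le nP$, and
$$K/n\le\rho_{\alpha+1}\cdots\rho_h\le K. \tag{1}$$

If $d<n/2$, then $M_d=N$ and every $\rho_i\ge n/(2d)$. So $K\ge(n/2d)^j$, and Lemma 2.1 gives
$$\Lambda\le\ln K+j\ln(3d)\le\Big(1+\frac{\ln(3d)}{\ln(n/2d)}\Big)\ln K. \tag{2}$$
Choosing $\alpha$ unnegated literals first shows that
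$$\binom n\alpha\sum_{l\le\Delta}\binom{n-\alpha}{l}\le M_\alpha\le\binom n\alpha\sum_{l\le\Delta}2^l\binom nl .$$
Therefore, for any $d$, if $\Delta\ge1$ then
$$\Delta\ln2\le\Lambda\le\ln n+\Delta\ln(2en/\Delta). \tag{3}$$

Call a family of $i$-subsets of $[n]$ *$r$-spaced* if $|A\setminus A'|>r$ for all distinct members $A,A'$. In such a family, $A'\cup R$ does not contain $A$ when $|R|\le r$.

**Lemma 2.2** *Let $r\ge1$ be an integer with $K\ge n^{2r+1}$. There is an integer $\sigma$ with*
$$1\le\sigma\le j,\qquad \frac\sigma j\le\frac{(2r+1)\ln n}{\ln(K/n)},$$
*such that, for $\alpha+\sigma\le i\le h$, some $r$-spaced family of $i$-sets has at least $\binom ni/n^{2r}\ge P$ members.*

**Proof:** By (1), $j\ge\ln(K/n)/\ln n$. So $\sigma=\lceil 2rj\ln n/\ln(K/n)\rceil$ satisfies the stated inequalities. As the $\rho_i$ decrease, (1) also gives $\binom ni\ge P(K/n)^{\sigma/j}\ge n^{2r}P$. For a given $i$-set $A$, at most $(i+1)^r(n-i+1)^r\le n^{2r}$ of the $i$-sets $A'$ have $|A\setminus A'|\le r$. The usual greedy construction of codes now gives the family. $\square$

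## 3 Logical analysis of data

A data set $D$ consists of points labelled by a *hidden function* $t:\{0,1\}^n\to\{0,1\}$. An *extension* of $D$ is a Boolean function that reproduces all the labels.

The basic technique [9] begins by choosing a *support set* of variables, enough to distinguish the positive from the negative data. A *pattern* is a term on these variables that contains some positive data point and no negative one. If the patterns $T_1,\dots,T_{P_+}$ cover the positive data, their disjunction is an extension.

*Negative patterns* are defined with the labels interchanged. If, in addition, negative patterns $T'_1,\dots,T'_{P_-}$ cover the negative data, then any positive weights give an extension
$$\operatorname{sgn}\Big(\sum_i w_iT_i-\sum_l w'_lT'_l\Big). \tag{4}$$
Our results cover disjunctions and the discriminants (4). We do not treat arbitrary polynomial threshold functions, which are also considered in [1, 2].

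## 4 Generalisation from random data

Suppose that $D$ consists of $m$ points drawn independently from a distribution $\mu$ and labelled by an arbitrary $t$. The *error* of $f$ is $\operatorname{er}(f)=\mu\{x:f(x)\ne t(x)\}$. For every $P\ge1$, define
$$L(n,d,P)=\min_{0\le a\le d}\Big\{P\ln\Big(e+\frac{2eM_a}{P}\Big)+100n^3B_a\Big\}.$$
The choice $a=0$ gives the direct count, up to $O(P)$. The next two theorems are the main results.

**Theorem 4.1** *Let $P\ge1$ and $0<\delta<1$. With probability at least $1-\delta$, every extension $f\in H(n,d,P)$ of $D$ satisfies*
$$\operatorname{er}(f)\le\frac{L(n,d,P)+\ln(1/\delta)}{m}.$$
*Moreover $\ln|H(n,d,P)|\le L(n,d,P)$ and, if $P\le N/(2d)$,*
$$L(n,d,P)\le\Big(1+\frac{200\ln(2d)}{\ln K}\Big)P\Lambda .$$

**Theorem 4.2** *For each $0<\eta<1$ there is a constant $C>0$ with the following property. If $P\le N/(2d)^C$ and $m\ge M_0\ln M_0$, then there are $\mu$ and $t\in H(n,d,P)$ for which, with probability at least $1-\eta$, some extension $f\in H(n,d,P)$ of $D$ has*
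$$\operatorname{er}(f)\ge(1-\eta)\frac{P\Lambda}{m}.$$
*For such $P$ we also have $\ln|H(n,d,P)|\ge(1-\eta)P\Lambda$.*

The proof of Theorem 4.1 needs two lemmas. Aharoni and Holzman observed that irredundant terms are linearly independent (see [12]). The first lemma applies their observation to a random subfamily, in the manner of the probabilistic proof of the crossing number inequality. The gain comes from counting the monomials of degree less than $a$ only once.

**Lemma 4.3** *Let $1\le a\le d$, and let $\mathcal C\subseteq\mathcal T$ with $|\mathcal C|\ge2M_a$. Choose any point $w_T\in T$ for each $T\in\mathcal C$. Then at least $|\mathcal C|^2/(16B_a)$ ordered pairs $(T,T')\in\mathcal C^2$ satisfy $w_T\in T'$.*

**Proof:** If $|\mathcal C|\le16B_a$, the pairs $(T,T)$ suffice. Otherwise put $p=4B_a/|\mathcal C|<1$, and let $E$ be the number of such pairs with $T\ne T'$.

Select each $S\subseteq[n]$ with $|S|\le d$ independently with probability $p$, and keep the terms of $\mathcal C$ whose variable set is selected. Distinct terms on the same variable set are disjoint. So each of the $E$ pairs involves two different variable sets, and is kept with probability $p^2$.

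Discard the first member of every kept pair. The expected number of remaining terms is at least $p|\mathcal C|-p^2E$. Among them, $w_T\in T'$ holds only for $T=T'$, so they are linearly independent.

These terms lie in the span of the $x_A$ with $|A|<a$, together with those $x_A$ for which $|A|\ge a$ and $A$ is contained in a selected set. This span has expected dimension at most $B_a+pM_a$. Thus
$$p^2E\ge p(|\mathcal C|-M_a)-B_a\ge p|\mathcal C|/2-B_a=B_a,$$
and $E\ge|\mathcal C|^2/(16B_a)$. $\square$

The second lemma uses the container method, which goes back to Kleitman and Winston [16]. Its hypergraph form [5, 18] was applied to irredundant formulae of fixed degree in [10]. To allow arbitrary degree, we measure progress by the logarithm of the number of uncovered points in each term.

**Lemma 4.4** *Let $0\le a\le d$. Every irredundant $F\subseteq\mathcal T$ has a subset $F_0$ with $|F_0|\le60n^2B_a$ such that $F\subseteq F_0\cup\mathcal C(F_0)$. Here $\mathcal C(F_0)$ is a set of fewer than $2M_a$ terms, determined by $F_0$.*

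**Proof:** For $a=0$, take $F_0=\emptyset$ and $\mathcal C(F_0)=\mathcal T$. For $a\ge1$, start with $F_0=\emptyset$, $\mathcal C=\mathcal T$ and $Z=\{0,1\}^n$. While $|\mathcal C|\ge2M_a$, choose $T'\in\mathcal C$ to maximise
$$\psi(T')=\sum_{T\in\mathcal C}\frac{|T\cap T'\cap Z|}{|T\cap Z|},$$
breaking ties by a fixed order, and proceed as follows.

- If $T'\notin F$, remove $T'$ from $\mathcal C$.
- If $T'\in F$, add it to $F_0$ and replace $Z$ by $Z\setminus T'$. Then remove from $\mathcal C$ all terms disjoint from $Z$, including $T'$.

Every term of $\mathcal C$ always meets $Z$, so $\psi$ is defined. By irredundancy, each term of $F\setminus F_0$ meets $Z$, so $F\subseteq F_0\cup\mathcal C$ throughout. Running the procedure with the final $F_0$ in place of $F$ reproduces every step. Hence $F_0$ determines the final $\mathcal C$.

It remains to bound $|F_0|$. Apply Lemma 4.3 with each $w_T$ uniform in $T\cap Z$ and take expectations. This gives $\sum_{T'\in\mathcal C}\psi(T')\ge|\mathcal C|^2/(16B_a)$, so the chosen term has $\psi(T')\ge|\mathcal C|/(16B_a)$. Put
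$$\Phi=\sum_{T\in\mathcal C}\big(1+\ln|T\cap Z|\big).$$
This never increases, and $|\mathcal C|\le\Phi\le2n|\mathcal C|$.

If $T\cap Z$ loses a fraction $y$ of its points, the contribution of $T$ falls by at least $y$. Indeed, it falls by $-\ln(1-y)$ when $y<1$, and by at least 1 when $y=1$. So each addition to $F_0$ lowers $\Phi$ by at least $\psi(T')\ge\Phi/(32nB_a)$. Initially $\Phi\le2n3^n\le6^n$, and $\Phi\ge1$ before every step. Therefore
$$|F_0|\le1+32n^2B_a\ln6\le60n^2B_a.\qquad\square$$

**Proof of Theorem 4.1:** In Lemma 4.4 there are at most $(3^n+1)^{60n^2B_a}\le\exp(100n^3B_a)$ choices of $F_0$. Given $F_0$, the number of choices of $F\setminus F_0$ with at most $P$ terms is at most
$$\sum_{l\le P}\binom{2M_a}{l}\le\binom{2M_a+P}{P}\le\Big(e+\frac{2eM_a}{P}\Big)^P .$$
Hence $\ln|H|\le L(n,d,P)$. As in [6], a fixed function with error greater than $\epsilon$ extends $D$ with probability at most $e^{-\epsilon m}$. Summing over $H$ gives the error bound.

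Now suppose that $K\ge2d$, and put $\tau=\ln(2d)/\ln K\le1$. Note that $\ln(2d)\le\tau\Lambda$. Take
$$r=8+\lfloor8(j+1)\tau\rfloor,\qquad a=\max(0,\alpha-r).$$
We claim that $n^3B_a\le P$. This is clear for $a=0$. For $a\ge1$ we have
$$B_a\le n\binom n{a-1}<\frac{nP}{\rho_a\cdots\rho_{\alpha-1}},$$
so it suffices to show that this product of $r$ ratios is at least $n^4$.

If $n\ge4d^2$, each ratio is at least $n/(2d)\ge\sqrt n$, and $r\ge8$. Suppose instead that $n<4d^2$. Since $\rho_\alpha\cdots\rho_h>K$, each ratio is at least $K^{1/(j+1)}$. The product is then at least $K^{8\tau}=(2d)^8>n^4$. This proves the claim. As $M_a\ge P$, it follows that
$$L(n,d,P)\le P\big(\Lambda+\ln(M_a/M_\alpha)+103\big). \tag{5}$$

Let $\kappa=\ln(M_{\alpha-1}/M_\alpha)$, with $\kappa=0$ if $\alpha=0$. Lemma 2.1 gives $\kappa\le\ln(3d)\le2\tau\Lambda$ and $j\kappa\le\ln(M_\alpha/M_h)\le\Lambda$. Thus $(j+1)\kappa\le3\Lambda$, and
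$$\ln(M_a/M_\alpha)\le r\kappa\le8\kappa+8\tau(j+1)\kappa\le40\tau\Lambda .$$
Finally $103\le150\ln2\le150\tau\Lambda$, and (5) gives the result. $\square$

For the lower bound we use the familiar idea that an extension may err on rare points missed by the sample (see, for example, [3]). We need to arrange these points so that nearly all of $\Lambda$ is converted into error.

A *$(G,k,q)$-array* consists of a function $t\in H$ and distinct non-zero points $z(p,g,l,c)$, indexed by $[P]\times[G]\times[k]\times[q]$, subject to two conditions. First, $PGq^k\le M_0$. Second, let $Y$ be any set of these points that uses at most one $g$ for each $p$, and at most one $c$ for each $(p,l)$. Then some $f\in H$ differs from $t$ on $Y$, and agrees with $t$ on the other array points and at the origin.

The *value* of the array is $V=\ln G+k\ln q$. Counting the maximal sets $Y$ shows that $\ln|H|\ge PV$.

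**Lemma 4.5** *Fix $0<\eta<1$. Suppose that there is a $(G,k,q)$-array with $q$ sufficiently large in terms of $\eta$, and that $m\ge M_0\ln M_0$. Then, for some $\mu$, with probability at least $1-\eta$ there is an extension in $H$ with error at least $(1-\eta)PV/m$.*

**Proof:** Fix $0<\gamma<1$ with $(1-\gamma)^4/(1+\gamma)\ge1-\eta$. Limits below are as $q\to\infty$, uniformly in the other parameters. If $G<q^\gamma$, keep only $g=1$, which retains at least a fraction $1-\gamma$ of the value. So we may assume that $G=1$ or $G\ge q^\gamma$, and aim for error $(1-\gamma)^3PV/((1+\gamma)m)$.

Put $\lambda=(1-\gamma)V/k$, and give each array point mass $\lambda/((1+\gamma)m)$. Their total mass is at most $PGqV/m\le M_0\ln M_0/m\le1$. Put the remaining mass at the origin.

Consider an infinite sample, and an independent Poisson variable $m^*$ of mean $(1+\gamma)m$. Then $m^*\ge m$ with probability $1-o(1)$. Call an array point *missed* if it is not among the first $m^*$ sample points. Points are missed independently, each with probability
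$$e^{-\lambda}=q^{-(1-\gamma)}\cdot G^{-(1-\gamma)/k}.$$
We may therefore model being missed as passing two independent tests, whose success probabilities are these two factors.

Fix $(p,g)$. For each $l$, some $z(p,g,l,c)$ passes the first test with probability at least $1-\exp(-q^\gamma)$. By Markov's inequality, with probability $1-o(1)$ this happens for at least $(1-\gamma)k$ values of $l$. Choose one such point for each of these $l$. They all pass the second test with probability at least $G^{-(1-\gamma)}$.

These trials are independent for different $g$. For a given $p$, the probability that all of them fail is therefore at most
$$\big(1-(1-o(1))G^{\gamma-1}\big)^G .$$
This is $o(1)$ both for $G=1$ and for $G\ge q^\gamma$. By Markov's inequality again, with probability $1-o(1)$ at least $(1-\gamma)P$ values of $p$ have a successful $g$.

We obtain a permitted set $Y$ of at least $(1-\gamma)^2Pk$ missed points. When $m^*\ge m$, the corresponding $f$ extends $D$, and its error $\mu(Y)$ is as large as required. $\square$

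**Proof of Theorem 4.2:** Consider any sequence of parameters with $\ln K/\ln(2d)\to\infty$. By Lemma 4.5, it suffices to find a subsequence admitting arrays with $q\to\infty$ and $V\ge(1-o(1))\Lambda$, since this rules out a sequence of counterexamples with $C\to\infty$.

After passing to a subsequence, one of the following three cases holds. In each construction, distinct choices of $(p,g,c_1,\dots,c_k)$ give distinct terms, so $PGq^k\le M_0$. All terms used have an unnegated literal, so they vanish at the origin.

*Case 1: $\ln n/\ln(2d)\to\infty$.* Take $t=0$, $G=k=1$ and $q=\lfloor K\rfloor$, and use any $Pq$ distinct $h$-sets as the points. The term $x_A$, for $|A|=h$, contains no $h$-set other than $A$, so this is an array. By (2), $V=\ln\lfloor K\rfloor=(1-o(1))\Lambda$.

In the remaining cases $\ln n=O(\ln(2d))$, and hence $\ln n=o(\ln K)$.

*Case 2: $\Delta=o(n)$.* Lemma 2.2 with $r=1$ gives a 1-spaced family of $i$-sets $A_1,\dots,A_P$, where $i=\alpha+\sigma\le n/2$ and $\sigma=o(j)=o(\Delta)$. Put
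$$G=1,\qquad k=d-i=(1-o(1))\Delta,\qquad q=\lfloor(n-i)/k\rfloor\to\infty .$$
For each $p$, choose $k$ disjoint blocks of size $q$ outside $A_p$. Let $z(p,1,l,c)=A_p\cup\{v\}$, where $v$ is the $c$th element of the $l$th block, and let $t=\bigvee_p x_{A_p}$.

Each array point lies in exactly one term of $t$. Given $Y$, add the literal $\bar u_v$ to the $p$th term whenever $A_p\cup\{v\}\in Y$. The degrees stay at most $i+k=d$, and exactly the array points in $Y$ change value. So this is an array. By (3) and $\ln n=o(\Lambda)$,
$$V=(1+o(1))\Delta\ln(n/\Delta)\ge(1-o(1))\Lambda .$$

*Case 3: $\Delta=\Omega(n)$.* By (3), $\Lambda=\Omega(n)$, so it suffices to obtain $V\ge\Lambda-o(n)$. Let $Q(i,b)=\binom ni\binom{n-i}b$. Maximise it subject to $i\ge\alpha$, $b\ge0$ and $i+b\le d$, and let $(i_0,b_0)$ be a maximiser with least $i_0$. Then $M_\alpha\le(d+1)^2Q(i_0,b_0)$.

We have $i_0\le h$, since otherwise
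$$\frac{Q(i_0-1,b_0)}{Q(i_0,b_0)}=\frac{i_0}{n-i_0-b_0+1}\ge1 .$$
We also have $b_0=\Omega(n)$:

- If $i_0+b_0<d$, comparison with $(i_0,b_0+1)$ gives $b_0\ge(n-i_0-1)/2$.
- If $i_0+b_0=d$ and $i_0>\alpha$, comparison with $(i_0-1,b_0+1)$ gives $b_0\ge(d-1)/2$.
- Otherwise $b_0=\Delta$.

Choose an integer $\ell\to\infty$ with $\ell\ln n=o(\ln K)$; in particular $\ell\ln n=o(n)$. Apply Lemma 2.2 with $r=\ell$, obtaining $\sigma=o(n)$. Put
$$i=\max(i_0,\alpha+\sigma),\qquad b=\min(b_0,d-i),\qquad G=\Big\lfloor\binom ni\Big/(n^{2\ell}P)\Big\rfloor\ge1 .$$
Then $i=i_0+o(n)$ and $b=b_0+o(n)$. There is an $\ell$-spaced family of $i$-sets $A_{p,g}$, indexed by $[P]\times[G]$. Put
$$k=\Big\lfloor\frac{n-i}\ell\Big\rfloor,\qquad w=\ell+1-\Big\lfloor\frac{\ell b}{n-i}\Big\rfloor,\qquad q=\binom\ell w .$$
Eventually $1\le w\le\ell-1$, so $q\to\infty$.

For each $(p,g)$, choose $k$ disjoint blocks of size $\ell$ outside $A_{p,g}$. Let $z(p,g,l,c)$ be the union of $A_{p,g}$ and the $c$th $w$-subset of the $l$th block. Take $t=0$.

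Given $Y$, form one term for each pair $(p,g)$ that it uses, with unnegated variables $A_{p,g}$. In a block where $Y$ specifies a $w$-subset, negate the variables outside that subset. In every other block, negate any $\ell-w+1$ variables. The degree is at most $i+k(\ell-w+1)\le i+b\le d$. The array points in this term are exactly the points of $Y$ indexed by $(p,g)$. So we have an array.

Since $w/\ell=1-b/(n-i)+o(1)$, Stirling's formula and the uniform continuity of entropy give
$$k\ln q=\ln\binom{n-i}b+o(n),\qquad \ln Q(i,b)=\ln Q(i_0,b_0)+o(n).$$
Also $\ln G=\ln\big(\binom ni/P\big)+o(n)$. Hence $V\ge\Lambda-o(n)$. $\square$

In practice the support set, the degree and the number of patterns are found from the data. As in [1], this is handled by sharing the confidence parameter among the possibilities. For $2\le s\le n$, $1\le d\le s$ and $P\ge1$, put
$$\epsilon(s,d,P)=\frac1m\Big(L(s,d,P)+\ln\binom ns+\ln\frac{2n^2P(P+1)}{\delta}\Big).$$

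**Theorem 4.6** *Let $0<\delta<1$. With probability at least $1-\delta$, the following hold simultaneously for all such $s,d$ and all $P,P_+,P_-\ge1$.*

*(a) Every $P$-term-$d$-DNF extension on a support set of size $s$ has error at most $\epsilon(s,d,P)$.*

*(b) Every discriminant (4) whose patterns have degree at most $d$, on a support set of size $s$, has error at most $\epsilon(s,d,P_+)+\epsilon(s,d,P_-)$, whatever its positive weights.*

**Proof:** For given $s,d,P$, the $P$-term-$d$-DNF functions on $s$ of the variables, together with their complements, number at most $2\binom ns e^{L(s,d,P)}$. Apply the union bound to this class with confidence parameter $\delta/(n^2P(P+1))$. These parameters sum to at most $\delta$. This proves (a), and the same statement for extensions that are complements of such functions.

For (b), both $f_+=\bigvee_iT_i$ and $f_-=1-\bigvee_lT'_l$ extend $D$. Suppose that both agree with $t$ at $x$. Then $x$ lies in a pattern of the correct kind and in none of the other kind, so (4) is correct at $x$. Its error is thus at most $\operatorname{er}(f_+)+\operatorname{er}(f_-)$. $\square$

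Theorem 4.2 concerns the worst extension, and one may ask whether another learning rule does much better. Recall that a class *shatters* a set if it realises every labelling of that set. Its *VC-dimension* $v$ is the largest size of a shattered set. For a class of at least three functions and $\epsilon,\delta\le1/100$, consider the least sample size with which some rule attains error $\epsilon$ with probability $1-\delta$, for all $\mu$ and all $t$ in the class. By [11, 13], this is $\Theta((v+\ln(1/\delta))/\epsilon)$.

**Theorem 4.7** *Fix $0<\theta<1$, and let $1\le P\le N$. With constants depending only on $\theta$:*

*(a) if $d\le n^{1-\theta}$, then $\operatorname{VCdim}(H(n,d,P))=\Theta(P\ln(eN/P))$;*

*(b) for any $d$, if $P\le N\exp(-n^\theta)$, then $\operatorname{VCdim}(H(n,d,P))=\Theta(P\Lambda)$.*

Consequently, in case (b), and in case (a) when $K\ge2d$, no learning rule improves on the sample size guaranteed by Theorem 4.1 by more than a factor depending on $\theta$. In case (a) this uses (2).

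**Proof of Theorem 4.7:** We may assume that $n$ is large in terms of $\theta$. The lower bounds use Littlestone's device of binary labels [17]. In the $l$th block of $q=2^y$ variables, label the variables by $\{0,1\}^y$, and let $R_{l,v}$ consist of those whose $v$th bit is 1. The choice of one variable of the block then realises any labelling of $R_{l,1},\dots,R_{l,y}$.

*Part (b).* The upper bound follows from $\operatorname{VCdim}(H)\le\log_2|H|$ and Theorem 4.1. For the lower bound, Lemma 2.2 with $r=\lfloor n^{\theta/2}\rfloor$ gives an $r$-spaced family of $P$ sets of size $i\le n/2$, with $d-i\ge\Delta/2>0$. Let $b=\min(d-i,\lfloor n/4\rfloor)$, and let $q\ge2$ be the largest power of two not exceeding $\min(r,n/(2b))$.

For each member $A$, take $b$ disjoint blocks of size $q$ outside $A$, and the points $A\cup R_{l,v}$. These $Pb\log_2q$ points are shattered: for each $A$, use $x_A$ together with one negated variable from each of its blocks. Since $b=\Omega(\Delta)$ and $\log_2q=\Omega(\ln(2en/\Delta))$, inequality (3) completes the proof.

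*Part (a), upper bound.* Suppose first that $P<B_d$. As $B_d\le4dN/n$, we have $K\ge n^\theta/4$. Every $\rho_i$ is at least $n^{\theta/2}$, so the derivation of (5) applies with $a=\max(0,\alpha-\lceil8/\theta\rceil)$. By Lemma 2.1 and (2), it gives $\ln|H|=O(P\ln K)$.

Suppose next that $P\ge B_d$. Each $f\in H$ is the sign of the sum of its terms. This sum lies in the span of the $B_d$ monomials of degree less than $d$ and of $P$ monomials of degree $d$. The signs of the functions in a space of dimension at most $2P$ form a class of VC-dimension at most $2P$. By Sauer's inequality (see [6]), they give at most $(ev/2P)^{2P}$ labellings of $v\ge2P$ points. So if $H$ shatters $v\ge2P$ points, then
$$2^v\le\binom NP\Big(\frac{ev}{2P}\Big)^{2P}\le(eK)^P\Big(\frac{ev}{2P}\Big)^{2P},$$
which implies $v=O(P\ln(eK))$.

*Part (a), lower bound.* For $1\le b\le d$ and $0\le n'\le bn/(4d)$, we have
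$$\binom{n-n'}{d-b}\ge\Big(1-\frac b{2d}\Big)^d\binom n{d-b}\ge N\Big(\frac d{e^2n}\Big)^b, \tag{6}$$
using $d!/(d-b)!\ge(d/e)^b$. Put $b=\lfloor\ln K/\ln(e^2n/d)\rfloor$, which is less than $d$.

If $b\ge1$, take $b$ disjoint blocks whose size $q$ is the largest power of two not exceeding $n/(4d)$. By (6) there are $P$ distinct $(d-b)$-sets $A$ outside them. Use the points that are unions of a set $A$, a set $R_{l,v}$, and all blocks other than the $l$th. Terms consisting of $x_A$ and one unnegated variable from each block shatter these $Pb\log_2q=\Omega(P\ln(eK))$ points.

If $b=0$ and $K\ge120$, let $q$ be the largest power of two not exceeding $K/60$. Then $q\le n/(4d)$. Take $\lfloor n/(4dq)\rfloor\ge n/(8dq)$ disjoint blocks of size $q$. By (6), there are at least $N/(8e^2q)\ge P$ pairs $(A,l)$, where $l$ is a block and $A$ is a $(d-1)$-set outside the blocks. For $P$ such pairs, use the points $A\cup R_{l,v}$. Terms consisting of $x_A$ and one unnegated variable of block $l$ shatter these $P\log_2q=\Omega(P\ln(eK))$ points.

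If $K<120$, it suffices to note that any $P$ distinct $d$-sets are shattered. $\square$

We close by describing the size of the improvement. For $d\le n/2$, the summand $l=d$ is the largest in $M_\alpha$, so
$$\Lambda=\ln\frac{\binom nd}{P}+\ln\sum_{i=\alpha}^d\binom di+O(\ln(2d)).$$
The first term pays for the variables of a pattern and the second for their signs. Direct counting always charges $d\ln2$ for the signs. That charge is essentially right until $P$ reaches about $\binom n{\lfloor d/2\rfloor}$, and beyond that point the true charge decreases.

The table gives the leading coefficient of $P/m$ in two cases, as $n\to\infty$. By Theorem 4.2, its last column cannot be improved.

| Parameters | Bound in [1] | Direct count | Theorem 4.1 |
|---|---|---|---|
| $d=\lfloor\sqrt n\rfloor$, $P=\binom n{d-\lfloor\ln n\rfloor}$ | $\sqrt n\ln n$ | $\sqrt n\ln2$ | $\ln^2n$ |
| $d=\lfloor n/2\rfloor$, $P=\binom n{\lfloor0.49n\rfloor}$ | $\tfrac12n\ln n$ | $\approx0.347n$ | $\approx0.049n$ |

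The signs cannot simply be ignored. In [1], DNF formulae are counted by treating each term as a single monomial in $\pm1$ variables. This identification already fails for $u_1\wedge u_2$, although the DNF bound stated there remains true because $M_0\le4n^d$. Combined with sharper binomial estimates, the identification would give a leading coefficient $\ln((en/d)^d/P)$. In the first row that is $\frac12\ln^2n$, which Theorem 4.2 rules out. On the other hand, when $\ln d=o(\ln n)$ and $K=(2d)^{\omega(1)}$, inequality (2) shows that the signs cost nothing to leading order.
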